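# A Direct Comparison of D.C. and Copositive Bounds for Standard QP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anstreicher and Burer proved that, for the minimum of a quadratic form on the simplex, the best bound obtained from a difference of two convex quadratic forms is dominated by the copositive bound of order zero. Their proof passes through two semidefinite dualizations. We give a proof of a few lines that uses only the Cauchy–Schwarz inequality and the fact that the largest entry of a positive semidefinite matrix is on its diagonal. Their semidefinite formula for the best d.c. bound is then no longer needed for the comparison, but we also recover it, from one separating hyperplane. Finally, we show that the copositive bound always closes at least half of the gap left by the best d.c. bound.

## 1. Introduction

Let $Q$ be a real symmetric $n\times n$ matrix, and let $\Delta=\{x\in\Re^n\mid x\geqslant0,\ e^Tx=1\}$. The *standard quadratic program* asks for

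$$
v_{\rm QPS}=\min_{x\in\Delta}x^TQx .
$$

The problem is NP-hard, and this paper concerns two tractable lower bounds for it.

The first is due to Bomze [4]. A *d.c. decomposition* is a representation $Q=S-T$ with $S\succeq0$ and $T\succeq0$. It gives the lower bound

$$
v(S,T)=\min_{x\in\Delta}x^TSx-\max_{x\in\Delta}x^TTx=\min_{x\in\Delta}x^TSx-\max_i t_{ii},
$$

where the second equality holds because a convex function attains its maximum over $\Delta$ at a vertex. We write $v^*$ for the supremum of $v(S,T)$ over all d.c. decompositions of $Q$. The second is the copositive bound of order zero [5], also called the doubly nonnegative bound:

$$
{\rm SQPS}^0_{\rm CP}:\qquad v^0_{\rm CP}=\min\{Q\bullet X\mid E\bullet X=1,\ X\succeq0,\ X\geqslant0\}.
$$

Taking $X=xx^T$ with $x\in\Delta$ shows that $v^0_{\rm CP}\leqslant v_{\rm QPS}$.

Anstreicher and Burer [2] introduce the semidefinite program (SDP)

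$$
{\rm SQPS}_{\rm DC}:\qquad v_{\rm DC}=\min\{Q\bullet X\mid xx^T\preceq X\preceq{\rm Diag}(x),\ x\in\Delta\},
$$

with the first constraint in its equivalent block matrix form. They prove, for every symmetric $Q$, that

$$
v^*=v_{\rm DC}\leqslant v^0_{\rm CP}. \tag{1}
$$

The equality is the result of their Section 2, and the inequality is their Theorem 1. To get from $v^*$ to $v^0_{\rm CP}$, they replace the convex term by its Shor relaxation, dualize, let $S$ vary, and dualize again, with a Slater condition for each dualization. They then eliminate the vector variables and apply Gerschgorin's theorem.

Several later papers are closely related. Bomze, Locatelli and Tardella [6] use SDP and decompositions of the objective to classify a large family of bounds by dominance. Anstreicher [1] shows that semidefinite and reformulation-linearization constraints together dominate a class of d.c. underestimators for more general quadratic programs. Ao and Xia [3] start from the SDP formula of [2] and compare the d.c. bound for the stable set problem with the Lovász number. The ingredients closest to ours appear in Gökmen and Yıldırım [7, Section 4]. They derive the exactness of $v^0_{\rm CP}$ for convex objectives, and for concave objectives, from a characterization based on duality. In the concave case they use the fact that an extreme entry of the matrix lies on the diagonal.

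Our observation is that each of these two exactness properties has a one-line primal proof, and that adding the two lines proves dominance. This reverses the order in [2], where exactness for $Q\succeq0$ is deduced from dominance. In Section 2 we prove $v^*\leqslant v^0_{\rm CP}$ in this way, with no duality, auxiliary program or eigenvalue estimate. We also verify $v_{\rm DC}\leqslant v^0_{\rm CP}$ directly, so that section proves the dominance theorem under either definition of the optimal d.c. bound. In Section 3 we complete (1) by proving $v^*=v_{\rm DC}$. Section 4, which is not needed for (1), sharpens the inequality. No result of [2] is assumed.

*Notation.* The vector of ones is $e$, and $E=ee^T$. For symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semidefinite and positive definite, respectively, while $\geqslant$ is entrywise. We put $A\bullet B=\sum_{i,j}a_{ij}b_{ij}$. The cone $\mathcal S^n_+$ of positive semidefinite matrices is self-dual for this inner product; in particular, $A\bullet B\geqslant0$ when $A,B\succeq0$. The diagonal matrix with diagonal $x$ is ${\rm Diag}(x)$.

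## 2. Comparison with the Copositive Bound

LEMMA 1. *If $X\succeq0$, $E\bullet X=1$ and $x=Xe$, then $X\succeq xx^T$.*

*Proof.* For every $u$, the Cauchy–Schwarz inequality gives $(u^Tx)^2=(u^TXe)^2\leqslant(u^TXu)(e^TXe)=u^TXu$. □

THEOREM 1 (Anstreicher and Burer). *Let $Q$ be symmetric. Then*

(a) *$v(S,T)\leqslant v^0_{\rm CP}$ for every d.c. decomposition $Q=S-T$;*

(b) *$v_{\rm DC}\leqslant v^0_{\rm CP}$.*

*Proof.* Take any $X$ feasible for ${\rm SQPS}^0_{\rm CP}$. Its entries are nonnegative and sum to one, so $x=Xe\in\Delta$.

(a) Lemma 1 gives $S\bullet X\geqslant x^TSx$. The number $T\bullet X$ is a weighted average of the entries of $T$, and none of these exceeds $\max_i t_{ii}$, because $T\succeq0$ implies $2t_{ij}\leqslant t_{ii}+t_{jj}$. Hence

$$
Q\bullet X=S\bullet X-T\bullet X\geqslant x^TSx-\max_i t_{ii}\geqslant v(S,T).
$$

(b) For every $u$,

$$
(u^Tx)^2\leqslant\sum_{i,j}X_{ij}u_iu_j\leqslant\sum_{i,j}X_{ij}\frac{u_i^2+u_j^2}{2}=\sum_i x_iu_i^2, \tag{2}
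$$

where the first inequality is Lemma 1. Thus $xx^T\preceq X\preceq{\rm Diag}(x)$, and $Q\bullet X\geqslant v_{\rm DC}$.

Minimizing over $X$ proves both parts. □

The simplification lies chiefly in part (a), which compares the bounds without first finding an SDP for $v^*$. Part (b) is the inclusion of feasible sets used in [2], with (2) replacing the intermediate program, the block factorization and Gerschgorin's theorem. That inclusion cannot be avoided: the two sets of feasible matrices $X$ are compact and convex, so it is equivalent to the validity of (b) for all $Q$.

Part (a) also applies to a polytope whose vertices are the columns of a matrix $W$. After the substitution $x=Wz$, the d.c. bound of $(S,T)$ over the polytope is $v(W^TSW,W^TTW)$. It is therefore at most the copositive bound for $W^TQW$.

## 3. The Optimal D.C. Bound

We now show that the two parts of Theorem 1 concern the same number. We use the following separation theorem [8, Theorem 11.2]: if a nonempty affine set $L$ in a Euclidean space misses a nonempty open convex set, then some hyperplane contains $L$ and has the open set strictly on one side.

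Suppose that the open set is the interior of a self-dual cone $K$. We obtain $w\neq0$ and $\beta$ such that $\langle w,\cdot\rangle$ equals $\beta$ on $L$ and is at least $\beta$ on $K$. Since $K$ is a self-dual cone, it follows that

$$
w\in K,\qquad \langle w,l\rangle\leqslant0\quad\text{for all } l\in L. \tag{3}
$$

This is the standard argument behind conic duality. One application suffices because we bound the convex term by the simple condition $S\succeq\mu E$, in place of the dual of its Shor relaxation.

THEOREM 2 (Anstreicher and Burer). *For every symmetric $Q$, $v^*=v_{\rm DC}$.*

*Proof.* If $(X,x)$ is feasible for ${\rm SQPS}_{\rm DC}$ and $Q=S-T$ is a d.c. decomposition, then

$$
Q\bullet X\geqslant x^TSx-\sum_i x_it_{ii}\geqslant v(S,T).
$$

So $v^*\leqslant v_{\rm DC}$, and $v^*$ is finite because d.c. decompositions exist.

For the reverse inequality, we claim that no symmetric $T$ and real $\mu$ satisfy

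$$
Q+T-\mu E\succ0,\qquad T\succ0,\qquad \mu-t_{ii}-v^*>0\quad(i=1,\dots,n). \tag{4}
$$

Replacing a solution by $(T+cE,\mu+c)$ with $c\geqslant0$ preserves (4), so we could assume $\mu\geqslant0$. Then $S=Q+T\succeq\mu E\succeq0$, and $v(S,T)\geqslant\mu-\max_i t_{ii}>v^*$, a contradiction.

The left sides in (4) therefore range over an affine set that misses the interior of $K=\mathcal S^n_+\times\mathcal S^n_+\times\Re^n_+$. By (3) there is a nonzero $(X,Z,x)\in K$ with

$$
X\bullet(Q+T-\mu E)+Z\bullet T+\sum_i x_i(\mu-t_{ii}-v^*)\leqslant0
$$

for all symmetric $T$ and all $\mu$. The coefficients of $T$ and $\mu$ must vanish, which gives

$$
X+Z={\rm Diag}(x),\qquad E\bullet X=e^Tx,\qquad Q\bullet X\leqslant v^*\,e^Tx .
$$

If $x=0$, the first equation forces $X=Z=0$. So $x\neq0$, and we scale the triple to have $x\in\Delta$. Now $e^TZe=e^Tx-E\bullet X=0$, so $Ze=0$ and $Xe=x$. By Lemma 1 and $Z\succeq0$, the pair $(X,x)$ is feasible for ${\rm SQPS}_{\rm DC}$. Hence $v_{\rm DC}\leqslant Q\bullet X\leqslant v^*$. □

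The step from $e^TZe=0$ to $Xe=x$ is borrowed from [2, Section 2]. Theorems 1 and 2 together prove all of (1).

## 4. Bounding the Gap

Inequality (2) also gives a quantitative form of the comparison. We write each feasible matrix of ${\rm SQPS}^0_{\rm CP}$ as the midpoint of two matrices. One is feasible for ${\rm SQPS}_{\rm DC}$, and the other is an average of matrices $pp^T$ with $p\in\Delta$. The scaling in the proof is the usual symmetrization of a reversible Markov chain.

THEOREM 3. *For every symmetric $Q$,*

$$
v_{\rm QPS}-v^0_{\rm CP}\leqslant\tfrac12\,(v_{\rm QPS}-v_{\rm DC}).
$$

*In particular, $v_{\rm DC}<v^0_{\rm CP}$ unless both bounds equal $v_{\rm QPS}$.*

*Proof.* Let $X$ be optimal for ${\rm SQPS}^0_{\rm CP}$, and put $x=Xe$ and $D={\rm Diag}(x)$. If $x_k=0$, then row and column $k$ of $X$ vanish. We may therefore carry out the construction on the support of $x$ and extend by zeros, so assume that $D$ is invertible. Define

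$$
C=XD^{-1}X,\qquad Y=2X-C .
$$

Let $p_k$ be column $k$ of $X$ divided by $x_k$. Then $p_k\in\Delta$ and $C=\sum_k x_kp_kp_k^T$, so $Q\bullet C\geqslant v_{\rm QPS}$.

By (2), the eigenvalues of $P=D^{-1/2}XD^{-1/2}$ lie in $[0,1]$. On that interval $t\leqslant2t-t^2\leqslant1$, so $P\preceq2P-P^2\preceq I$. Multiplying on both sides by $D^{1/2}$ gives $X\preceq Y\preceq D$. Since $X\succeq xx^T$, the pair $(Y,x)$ is feasible for ${\rm SQPS}_{\rm DC}$. Therefore

$$
2v^0_{\rm CP}=Q\bullet C+Q\bullet Y\geqslant v_{\rm QPS}+v_{\rm DC},
$$

which is the stated inequality. If $v_{\rm DC}=v^0_{\rm CP}$, it gives $v^0_{\rm CP}\geqslant v_{\rm QPS}$, so both bounds are exact. □

The closest earlier result that we know is that of Ao and Xia [3]. For $Q=I+A$, where $A$ is the adjacency matrix of a graph with Lovász number $\vartheta$, they prove that $v_{\rm DC}\leqslant1/\vartheta$, with equality only when both bounds are exact. Theorem 3 gives the analogous conclusion for $v^0_{\rm CP}$ and arbitrary $Q$. It agrees with [2, Table 1], where the reported values of $v_{\rm DC}$ and $v^0_{\rm CP}$ coincide only on the instance for which both equal the optimum. We do not know whether the constant $\frac12$ is best possible.

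## References

1. Anstreicher, K.M. (2012), On convex relaxations for quadratically constrained quadratic programming, *Mathematical Programming*, 136, 233–251.
2. Anstreicher, K.M. and Burer, S. (2005), D.C. versus copositive bounds for standard QP, *Journal of Global Optimization*, 33, 299–312.
3. Ao, Y. and Xia, Y. (2026), The optimal D.C. bound is dominated by the reciprocal of the Lovász theta number, arXiv:2611.29895.
4. Bomze, I.M. (2002), Branch-and-bound approaches to standard quadratic optimization problems, *Journal of Global Optimization*, 22, 17–37.
5. Bomze, I.M. and de Klerk, E. (2002), Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *Journal of Global Optimization*, 24, 163–185.
6. Bomze, I.M., Locatelli, M. and Tardella, F. (2008), New and old bounds for standard quadratic optimization: dominance, equivalence and incomparability, *Mathematical Programming*, 115, 31–64.
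7. Gökmen, Y.G. and Yıldırım, E.A. (2022), On standard quadratic programs with exact and inexact doubly nonnegative relaxations, *Mathematical Programming*, 193, 365–403. Section numbers refer to arXiv:2002.12659.
8. Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press, Princeton.
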